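# Sharp GMRES iteration counts for an overlapping Schwarz method for Maxwell's equations in a waveguide

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-level Schwarz methods for time-harmonic waves are normally accelerated by GMRES, because the stationary iteration can diverge without absorption. We determine how well this acceleration works for Maxwell's equations in an undamped waveguide split into $N$ subdomains. The analysis is at the continuous level, with a fixed overlap commensurate with the subdomain length. It concerns the worst initial residual and all large wave numbers $k$ outside a set of arbitrarily small relative measure. With impedance transmission, the iteration count lies between $cNk$ and $CNk^2$ for every Lipschitz cross-section. Its exact order is $Nk^2$ for almost every rectangle and $Nk^2/\sqrt{\log k}$ for the square, for every $N\ge2$. The lower bounds extend to the classical absorbing conditions of any fixed order and to perfectly matched layers (PMLs) a fixed number of wavelengths wide. They persist under weak damping if $N$ is at most polynomial in $k$. In contrast, a PML of fixed width gives $O(N\log^3N)$ iterations for every cross-section, with a constant independent of $k$.

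**Keywords.** Maxwell's equations · Schwarz methods · GMRES · Waveguides · Wave number robustness · Block Toeplitz matrices

## 1 Introduction

A one-level Schwarz method exchanges information only between neighbors. On a chain of $N$ subdomains without absorption, it therefore needs a number of iterations at least proportional to $N$. The practical question is whether roughly this number suffices at high frequency, once the method is accelerated by GMRES.

Several positive results are available. Graham, Spence and Zou [10] proved GMRES bounds independent of $k$ for the Helmholtz equation with sufficient absorption. Without absorption, sufficient conditions for convergence in terms of impedance-to-impedance maps were given in [9], examined at high frequency in [14], and extended to Maxwell's equations in [3]. For nontrapping Helmholtz problems, PML transmission is known to give fast convergence at large $k$ on a fixed decomposition [6].

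Waveguides are harder, since modes close to cut-off travel almost parallel to the interfaces. Gander and Zhang [7, 8] documented the resulting deterioration of the stationary iteration. Kim and Zhang [12] designed high-order conditions for nonoverlapping decompositions of a waveguide, and Marsic and De Gersem [15] compared GMRES in cavities and waveguides numerically. Bootland, Dolean, Kyriakis and Pestana [2] computed the limiting spectrum of the block Toeplitz iteration matrix of each mode.

Our starting point is the work of Dolean, Tonnoir and Tournier [4], who reduced the Schwarz method for the full Maxwell system to the same matrices. Their theory describes the stationary iteration mode by mode. Their experiments use GMRES with the optimized restricted additive Schwarz (ORAS) preconditioner. Without damping, they show counts that grow about linearly in $N$, with a large slope that depends on $k$. GMRES applies a single polynomial to all modes, so its convergence cannot be read from the modal convergence factors.

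To our knowledge, no sharp bound in $N$ and $k$ was known for this problem. The results below concern the continuous method, with fixed subdomain length and fixed positive overlap, and the worst initial residual. They hold for large $k$ outside an arbitrarily small proportion of each interval $[K,2K]$. The lower bounds assume that the ratio of overlap to subdomain length is rational. Our contributions are the following.

- For impedance transmission, absorbing conditions of fixed order, and PMLs of width proportional to $1/k$, GMRES stagnates for $cNM(K)$ iterations. Here $M(K)$ counts suitably separated cut-off wave numbers (Theorem 6). This holds both in the interface formulation and for ORAS (Corollary 12).
- Damping with $\operatorname{Im}k\le(\log K)^{-10}$ does not remove the stagnation, as long as $N$ is at most polynomial in $K$.
- For impedance transmission and these thin PMLs, we prove an upper bound in the interface formulation. It matches the lower bound for almost every rectangle, with order $Nk^2$, and for the square, with order $Nk^2/\sqrt{\log k}$ (Corollary 14).
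- For a PML of fixed width, we prove the bound $CN\log^3N$ in the interface formulation, for every cross-section and with $C$ independent of $k$ (Theorem 15).

The space of propagative interface data has dimension of order $Nk^2$. Thus, in a typical rectangular guide, impedance transmission forces GMRES to explore a fixed fraction of that space, even with two subdomains. The cause is that modes near cut-off resonate inside a subdomain. Together with the overlap, this creates large eigenvalues of every phase, which encircle the point where the GMRES polynomial is normalized.

Section 2 recalls the modes and counts them. Section 3 describes the algorithm. Section 4 proves the lower bound and Section 5 the upper bounds.

## 2 Modal decomposition in a waveguide

Let $S\subset\mathbb R^2$ be a bounded Lipschitz domain. We consider
$$
\mathcal L\mathbf E:=\nabla\times\nabla\times\mathbf E-k^2\mathbf E=\mathbf f
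$$
in a guide with axial variable $x$, cross-section $S$ and perfectly conducting walls. We write $k=k_r+\imath k_d$, where $k_d\ge0$ is the damping.

Each mode has a *cut-off* $\kappa\ge0$ and depends on $x$ through $e^{\pm\imath\beta x}$, where $\beta=\sqrt{k^2-\kappa^2}$. The number $\kappa^2$ is a nonzero Neumann eigenvalue of $S$ for transverse electric (TE) modes, a Dirichlet eigenvalue for transverse magnetic (TM) modes, and zero for TEM modes [4, §2]. For real $k$, a mode is *propagative* if $\beta>0$ and *evanescent* if $\beta\in\imath(0,\infty)$. The tangential traces of the mode profiles form an orthogonal basis of $L^2(S)^2$.

The constants $c,C>0$ may depend on $S$, on the subdomain length and overlap, on the transmission condition, and on the proportion $\alpha$ of excluded wave numbers. They never depend on $K$, $k$, $N$ or the tolerance. The symbol $o(1)$ refers to $K\to\infty$ and is uniform in $N$.

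**Definition 1 (Mode counts).** Let $P(K)$ be the number of distinct cut-offs in $[0,3K]$. Put $\Lambda=\lceil(\log K)^{40}\rceil$ and divide $[K/2,2K)$ into $\Lambda$ equal half-open *cells*. Select the same number of TE cut-offs in each cell, as many as possible, so that any two selected values are at least $K^{-10}$ apart. Let $M(K)$ be the total number selected.

We fix such a selection, and one TE mode for each selected cut-off. By Weyl's law, $M(K)\le P(K)\le CK^2$.

**Proposition 2 (Size of the mode counts).** *The following hold for large $K$.*

1. *For every $S$, $M(K)\ge cK$.*
2. *Let $S$ be a rectangle whose squared aspect ratio $\vartheta$ satisfies $|\vartheta-m/n|\ge cn^{-3}$ for all integers $m$ and $n\ge1$. Then $M(K)\asymp P(K)\asymp K^2$. Almost every rectangle has this property.*
3. *If $S$ is a square, then $M(K)\asymp P(K)\asymp K^2/\sqrt{\log K}$.*

*Proof.* (1) Multiply a fixed nonzero function in $C_c^\infty(S)$ by a plane wave of wave number $\kappa\ge1$. The product $v$ satisfies $\|(\Delta+\kappa^2)v\|\le C\kappa\|v\|$, so some TE cut-off lies within $C$ of $\kappa$. Each cell therefore contains $cK/\Lambda$ cut-offs, all at mutual distance at least one.

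(2) The squared TE cut-offs are a fixed multiple of $m^2+\vartheta n^2$, with $m,n\ge0$. Distinct pairs give cut-offs at distance at least $cK^{-5}$ in $[K/2,2K)$. Each cell corresponds to at least $cK^2/\Lambda-O(K)$ lattice points.

(3) The squared cut-offs are a fixed multiple of the sums of two squares. By Landau's theorem with its full asymptotic expansion [16], the number of such integers up to $X$ is, for every $J$,
$$
\frac X{\sqrt{\log X}}\Big(\sum_{j<J}\frac{e_j}{(\log X)^j}+O\big((\log X)^{-J}\big)\Big),\qquad e_0>0 .
$$
Taking $J=42$ shows that each cell contains $\asymp K^2/(\Lambda\sqrt{\log K})$ distinct cut-offs. Their mutual distances are at least $c/K$. ∎

## 3 Domain decomposition algorithm

Fix a core length $L>0$ and an overlap $\delta>0$, and put
$$
H=L+\delta,\qquad D=L+2\delta,\qquad x_l=(l-1)H .
$$
The subdomains are $\Omega_l=(x_l,x_l+D)\times S$ for $1\le l\le N$, with $N\ge2$. On their end faces, including the two ends of the guide, we use the operator
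$$
\mathcal B(\mathbf E)=((\nabla\times\mathbf E)\times\mathbf n)\times\mathbf n+\mathcal T(\mathbf E\times\mathbf n).
$$
One Schwarz step solves Maxwell's equations in every $\Omega_l$, with data $\mathcal B(\mathbf E)$ taken from the previous iterates of the neighbors. Let $T$ be the resulting error propagation operator on the interface data, equipped with the $L^2$ norm.

We recall the modal form of $T$ from [4, §3]. On a right-going mode, the curl part of $\mathcal B$ has symbol $\eta=\imath\beta$ (TE, TEM) or $\eta=\imath k^2/\beta$ (TM). The operator $\mathcal T$ is assumed diagonal on modes, with symbol $\lambda$. Set
$$
\rho=\frac{\lambda+\eta}{\lambda-\eta},\qquad p=e^{\imath\beta H},\qquad w=\rho e^{\imath\beta\delta}.
$$
Let $g_l^-$ and $g_l^+$ be the data of one mode on the left and right faces of $\Omega_l$, with $g_1^-=g_N^+=0$. Then $T$ is the orthogonal sum over the modes $i$ of the matrices
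$$
(T_ig)^-_{l+1}=b\,g_l^-+a\,g_l^+,\qquad (T_ig)^+_l=a\,g_{l+1}^-+b\,g_{l+1}^+,\qquad 1\le l<N. \tag{1}
$$
In our variables, the coefficients computed in [4] read
$$
a=\frac{w(1-p^2)}{1-w^2p^2}=\frac{\sin\varphi}{\sin\Xi},\qquad
b=\frac{p(1-w^2)}{1-w^2p^2}=\frac{\sin(\Xi-\varphi)}{\sin\Xi}, \tag{2}
$$
where $p=e^{\imath\varphi}$ and $wp=e^{\imath\Xi}$. Note that $\|T_i\|\le|a|+|b|$.

**Definition 3 (Iteration count).** GMRES applied to $I-T$ produces residuals with
$$
\|r_n\|=\min\{\|q(T)r_0\|:\ \deg q\le n,\ q(1)=1\}.
$$
For $0<\varepsilon<1$, let $n_\varepsilon$ be the least $n$ such that $\|r_n\|\le\varepsilon\|r_0\|$ for every $r_0$.

We need the following form of the familiar bound $n_\varepsilon\gtrsim N$.

**Proposition 4 (Finite speed of exchange).** *Let $k$ be real and let $i$ be a propagative mode. There is a unit vector $g$ such that $\|q(T_i)g\|\ge\frac{\sqrt3}2|q(1)|$ whenever $\deg q\le N/10$.*

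*Proof.* By (2), $b+awp=p$ and $a+bwp=w$. Hence $g_l^-=p^l$, $g_l^+=wp^{l+1}$ is a fixed point of (1) on the infinite chain. Restrict it to the finite chain and normalize it. Since $|p|=1$, the $N-1$ pairs $(g_l^+,g_{l+1}^-)$ have equal norms. Moreover, $T_i^mg$ agrees with $g$ on the pairs with $m<l<N-m$. Thus $q(T_i)g=q(1)g$ on at least three quarters of the pairs. ∎

### 3.1 Transmission conditions

Put $s=\beta/k$. For a propagative mode, this is the cosine of the angle of incidence on the interfaces.

**Definition 5 (Wavelength-scale conditions).** A transmission condition is of *wavelength scale* if its TE coefficient has the form $\rho=R(s)$ for small $|s|$, where $R$ is holomorphic near $0$, is independent of $k$, and satisfies
$$
R(0)=1,\qquad \operatorname{Re}R'(0)<0 .
$$

*Impedance conditions.* For $\mathcal T=-\imath k$ we have $\rho=\pm(1-s)/(1+s)$, with the plus sign for TE modes. This condition is of wavelength scale.

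*Higher-order conditions.* A TE symbol $\lambda=-\imath kf(s)$, with $f$ holomorphic near $0$ and $\operatorname{Re}f(0)>0$, gives $R=(f-s)/(f+s)$ and is of wavelength scale. This includes the Engquist–Majda and Higdon conditions of any fixed order, for which $R(s)=\prod_m(c_m-s)/(c_m+s)$ with $c_m>0$.

*PML conditions.* For a PML of width $\ell$ and strength $\sigma>0$, the symbols of [4, §3.1] give
$$
\rho=e^{2\imath\beta(1+\imath\sigma)\ell} \tag{3}
$$
for all modes. For real $k$, we call the PML *thin* if $k\ell$ and $\sigma$ are fixed. A thin PML is of wavelength scale. A PML with $\ell$ fixed is not.

## 4 Analysis of the Schwarz algorithm: stagnation of GMRES

**Theorem 6 (Lower bound).** *Assume that $\delta/L$ is rational and that the transmission condition is of wavelength scale. Let $0<\alpha<1$. There are $c,K_0>0$ with the following property. Let $K\ge K_0$, $N\ge2$ and $0\le k_d\le(\log K)^{-10}$, and put*
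$$
n_*=\begin{cases}cNM(K),&k_d=0,\\ \min\{cNM(K),\,e^{c(\log K)^2}\},&k_d>0.\end{cases}
$$
*For every $k_r\in[K,2K]$ outside a set of measure at most $\alpha K$, there is an initial residual $r_0\neq0$, made of finitely many TE modes, such that*
$$
\|r_n\|\ge\tfrac14\|r_0\|\qquad\text{for all }n\le n_* .
$$
*The excluded set may depend on $N$ and $k_d$.*

We first compute the large eigenvalues of a nearly resonant mode. We then show that the eigenvalues of all such modes fill an annulus without clustering. Finally we prove that a polynomial of low degree cannot be small on such a set and large inside it. In this section $K$ is large, and
$$
M=M(K),\qquad \mathcal N=NM,\qquad r_*=(\log K)^{-4},\qquad \varrho=(\log K)^{-5}.
$$

### 4.1 Per-mode eigenvalues near a resonance

Let $\mathcal J$ be the set of integers $j$ for which $\theta_j^0=j\pi/(N+1)$ lies in $[\pi/6,\pi/3]\cup[2\pi/3,5\pi/6]$. It has at least $cN$ elements for every $N\ge2$.

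**Proposition 7 (Eigenpairs when $b$ is close to $a$).** *There are an absolute constant $\gamma_0>0$ and functions $m_j(\gamma)$, $j\in\mathcal J$, holomorphic in $|\gamma-1|<\gamma_0$ and real for real $\gamma$, such that*
$$
\tfrac12\le|m_j|\le2,\qquad m_{N+1-j}=-m_j,\qquad |m_j-m_{j'}|\ge c|j-j'|/N. \tag{4}
$$
*If $b=\gamma a$, the matrix (1) has the eigenvalues $a\,m_j(\gamma)$, with eigenvectors $v_j$ satisfying*
$$
0.6\,\|h\|\le\Big\|\sum_jh_jv_j\Big\|\le1.1\,\|h\|\qquad(h\in\mathbb C^{\mathcal J}). \tag{5}
$$

*Proof.* For $\theta$ in a small complex neighborhood of the two intervals and $\gamma$ near $1$, let $\psi(\theta,\gamma)$ be the solution near $\theta$ of
$$
\sin\psi=\gamma\sin\theta .
$$
Both $\theta-\psi$ and its $\theta$-derivative are $O(\gamma_0)$. By the contraction principle, the equation
$$
\theta=\theta_j^0+\frac{\theta-\psi}{N+1},\qquad\text{that is,}\qquad N\theta+\psi=j\pi,
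$$
has a unique solution $\theta_j$ near $\theta_j^0$, and it is holomorphic in $\gamma$. Write $\psi_j=\psi(\theta_j,\gamma)$ and set
$$
g_{l+1}^-=\sin l\theta_j,\qquad g_l^+=\sin(l\theta_j+\psi_j),\qquad m_j=\cos\psi_j+\gamma\cos\theta_j .
$$
Then $g_1^-=g_N^+=0$. The addition formulas and the relation $a\sin\psi_j=b\sin\theta_j$ give $T_ig=a\,m_jg$.

We have $m_j=2\cos\theta_j^0+O(\gamma_0)$. Replacing $j$ by $N+1-j$ replaces $(\theta_j,\psi_j)$ by $(\pi-\theta_j,\pi-\psi_j)$. Within each of the two intervals, $|\theta_j-\theta_{j'}|\ge c|j-j'|/N$, and the $\theta$-derivative of $\cos\psi+\gamma\cos\theta$ is close to $-2\sin\theta$. For indices in different intervals, $|m_j-m_{j'}|\ge1$. This proves (4).

Put $v_j=g/\sqrt{N+1}$. If $\gamma=1$, the entries of $g$ are $\sin l\theta_j^0$ for $1\le l\le N$, each appearing once or twice. Orthogonality of the discrete sine basis then gives (5) with the constants $1/\sqrt2$ and $1$.

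For general $\gamma$, each of these entries becomes $\sin(l\theta_j^0+u\,e_j)$. Here $e_j=\theta_j-\psi_j=O(\gamma_0)$, and $u\in[-1,1]$ depends on the entry but not on $j$. Expand in powers of $ue_j$, and use the orthogonality of the sines, and of the cosines, over $0\le l\le2N+1$. The vector $\sum h_jv_j$ changes by at most $\sqrt2(e^{C\gamma_0}-1)\|h\|$. This is at most $0.1\|h\|$ for small $\gamma_0$. ∎

Write $R=e^{\imath Y}$, so that $Y(0)=0$ and $\operatorname{Im}Y'(0)>0$. Since $\delta/L$ is rational, we can fix $\Pi>0$ with $\Pi H,\Pi D\in2\pi\mathbb Z$. We say that a TE mode has *detuning* $y$ if
$$
\beta=\frac{\pi+y}D+m\Pi\qquad\text{for some }m\in\mathbb Z. \tag{6}
$$
For such a mode we may take in (2)
$$
\varphi=(\pi+y)H/D,\qquad \Xi=\pi+\xi,\qquad \xi:=y+Y(s).
$$
Because the overlap is positive, $\sin(\pi H/D)\ne0$. Hence $\gamma=b/a=\sin(\varphi-\xi)/\sin\varphi$ is close to $1$ when $y$ and $s$ are small. The reciprocals of the eigenvalues in Proposition 7 are
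$$
t_j(y,s)=-\frac{\sin\xi}{m_j(\gamma)\sin\varphi}.
$$
On a complex bidisc $|y|,|s|<\epsilon_1$ independent of $N$ and $j$, these functions are holomorphic and satisfy
$$
c|\xi|\le|t_j|\le\tfrac12 . \tag{7}
$$

Fix $\epsilon_0$ sufficiently small compared with $\epsilon_1$. The differential of $t_j$ at the origin is a real multiple of $y+Y'(0)s$, with a factor whose modulus is bounded above and below. It is therefore uniformly invertible from $\mathbb R^2$ to $\mathbb C$. Second derivatives are uniformly bounded by (7). Consequently there is $t_0\in(0,1/6)$, independent of $N$ and $j$, such that $t_j$ has a local inverse from the disc $|z|<2t_0$ into the real square $|y|,|s|<\epsilon_0/2$.

The map $t_j(\cdot,0)$ is a local diffeomorphism of the real line. Hence the $s$-component of this inverse vanishes exactly on the real diameter, and it has opposite signs on the two half-discs.

### 4.2 Distribution of the eigenvalues over the modes

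**Proposition 8 (Equidistribution of the phases).** *The following holds for real $k\in[K,2K]$ outside a set of measure $o(K)$. Let $I\subset(0,1/2]$ be an interval and $I'\subset\mathbb R/\Pi\mathbb Z$ an arc, both of length $r\ge\varrho$. Then at least $cr^3M$ selected modes satisfy $s\in I$ and $\beta\in I'$.*

*Proof.* After shrinking $I$, we may assume that $I=[mr,(m+1)r]$, where $m\ge1$ and $r\ge\varrho/4$ is a power of two. Divide $[K,2K]$ into $\Lambda$ equal blocks and fix one of them.

Since $\kappa=k\sqrt{1-s^2}$, the values $\kappa$ for which $s\in I$ throughout the block form a subinterval of $[K/2,2K)$. Its length is at least $\frac32Kr^2-K/\Lambda\ge Kr^2$. Let $X$ be the set of selected cut-offs in this subinterval, so that $|X|\ge cr^2M$.

The proportion of pairs in $X^2$ that lie in equal or adjacent cells is at most $C/(r^2\Lambda)$. For any other pair $\kappa>\kappa'$, the derivative
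$$
\frac{d}{dk}(\beta-\beta')=\frac{k(\kappa^2-\kappa'^2)}{\beta\beta'(\beta+\beta')}\ge\frac c\Lambda
$$
is monotone in $k$, because $d^2\beta/dk^2=-\kappa^2/\beta^3$. By integration by parts, the mean of $e^{2\pi\imath h(\beta-\beta')/\Pi}$ over the block is $O(\Lambda^2/K)$ for every integer $h\ge1$. Hence the sums
$$
W_h=|X|^{-1}\sum_{\kappa\in X}e^{2\pi\imath h\beta/\Pi}
$$
have mean square at most $C/(r^2\Lambda)$ over the block.

The Erdős–Turán inequality [13, Ch. 2] bounds the discrepancy of the points $\beta/\Pi$ modulo one by $C/\Lambda+C\sum_{h\le\Lambda}|W_h|/h$. The mean discrepancy is thus at most $C\log\Lambda/(r\sqrt\Lambda)$. It exceeds $r/(2\Pi)$ on at most a proportion $C\log\Lambda/(r^2\sqrt\Lambda)$ of the block. For all other $k$, every arc of length $r$ contains at least $cr|X|$ points.

Summing over $m\le1/r$ and over the dyadic values of $r$, we exclude a proportion at most $C\varrho^{-3}\Lambda^{-1/2}\log\Lambda=o(1)$. ∎

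Call a selected mode *active* if, at the real wave number $k_r$, it satisfies $\varrho\le s\le\epsilon_0$ and has a detuning $|y|\le\epsilon_0$. Passing from $k_r$ to $k=k_r+\imath k_d$ changes $y$ and $s$ by $O(k_d/\varrho)=o(r_*)$.

Evaluate $t_j(y,s)$ at $k$ for all active modes and all $j\in\mathcal J$. Discard the values of modulus less than $t_0/4$, and denote the remaining family by $(z_\nu)$. Each $1/z_\nu$ is an eigenvalue of $T$.

**Proposition 9 (Filling of an annulus).** *If $k_r$ is not excluded in Proposition 8, then*
$$
\#\{\nu:|z_\nu-z|\le r\}\ge c_1r^3\mathcal N\qquad\text{for }\ \tfrac{t_0}2\le|z|\le\tfrac{3t_0}2,\quad r_*\le r\le\tfrac{t_0}8. \tag{8}
$$

*Proof.* For each $j$, one of $z$ and $-z$ has a preimage under $t_j$ with $s\ge0$. Since $t_{N+1-j}=-t_j$, for at least half of the indices $j$ we can write $z=t_j(y_0,s_0)$ with $|y_0|<\epsilon_0/2$ and $0\le s_0<\epsilon_0/2$.

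For a small constant $c_0$, the map $t_j$ sends the square $[y_0,y_0+c_0r]\times[s_0+c_0r,s_0+2c_0r]$ to within $r/2$ of $z$. Since $\varrho=o(r_*)$, Proposition 8 provides at least $cr^3M$ active modes in this square. Damping moves their images by $o(r)$, and none of these images is discarded. Summing over $j$ gives (8). ∎

Eigenvalues of different modes may coincide for particular wave numbers. The next result shows that they stay apart on average. The reason is that distinct modes have distinct complex resonances.

**Proposition 10 (Absence of clustering).** *For $k_r\in[K,2K]$ outside a set of measure at most $\alpha K/2$,*
$$
\sum_{\nu\ne\nu'}\Big(\log\frac1{|z_\nu-z_{\nu'}|}\Big)^{12}\le C_1\mathcal N^2 . \tag{9}
$$

*Proof.* By Markov's inequality, it suffices to bound the mean of the sum over $k_r\in[K,2K]$ by $C\mathcal N^2$. Two points from the same mode are at least $c|j-j'|/N$ apart, by (4) and $|z_\nu|\ge t_0/4$. Such pairs contribute at most $CMN^2$.

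Now fix selected cut-offs $\kappa>\kappa'$ and indices $j,j'$. Primes on $\beta,s,y,\xi$ refer to $\kappa'$. According to the integer $m$ in (6), the values $k_r$ for which $\kappa$ is active split into at most $CK$ *windows*. Consider a window containing a point $k_*$ at which both modes are active. Values at $k_*$ carry a star.

*Complex continuation.* Put $k=k_*+s_*\zeta$. Since $\beta_*'\ge\beta_*\ge\varrho K$, for bounded $\zeta$ we have
$$
\beta=\beta_*+\zeta+o(1),\qquad \beta'=\beta_*'+(\beta_*/\beta_*')\zeta+o(1),
$$
while $s$ and $s'$ change by $O(1/K)$. In particular $\xi=\xi_*+D\zeta+o(1)$, with $\xi_*=O(\epsilon_0)$.

Choose $R_0=C\epsilon_0$, with $C$ large and independent of $\epsilon_0$. By Rouché's theorem, $\xi$ has a zero $\zeta_0$ with $|\zeta_0|<R_0$. The window, shifted by $\imath k_d$, corresponds to part of a horizontal segment $\Gamma$ in the same disc. For small $\epsilon_0$, the integer in (6) for $\kappa'$ is the same wherever this mode is active in the window. Moreover,
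$$
F(\zeta)=t_j(y,s)-t_{j'}(y',s')
$$
is holomorphic and bounded by one on $|\zeta|<4R_0$.

*A lower bound at the resonance.* Freeze $k$ at its value at $\zeta_0$, and let the cut-off $\tilde\kappa$ vary in $[\kappa',\kappa]$. Along this path, $\tilde\beta$ and $\tilde s$ have argument $o(1)$, and $|\tilde s|\le2\epsilon_0$.

At $\tilde\kappa=\kappa$, the equation $\xi=0$ gives $D\operatorname{Im}\beta=-\operatorname{Im}Y(s)<0$. Since $\operatorname{Im}\tilde\beta^2$ is constant, $\operatorname{Im}\tilde\beta<0$ along the whole path. Therefore
$$
-\frac d{d\tilde\kappa}\operatorname{Im}\big(D\tilde\beta+Y(\tilde s)\big)
=\tilde\kappa\,\operatorname{Im}\Big(\frac D{\tilde\beta}+\frac{Y'(\tilde s)}{k\tilde\beta}\Big)\ge\frac cK .
$$
Indeed, the first imaginary part is positive and the second is at least $c/K^2$. Integrating and using (7), we obtain
$$
|F(\zeta_0)|\ge c\operatorname{Im}\xi'(\zeta_0)\ge c(\kappa-\kappa')/K .
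$$

*Averaging.* The function $-\log|F|$ is the sum of a nonnegative harmonic function and of Green functions $G(\cdot,e)$ of the disc $|\zeta|<4R_0$, one for each zero $e$ of $F$. We have
$$
\|G(\cdot,e)\|_{L^{12}(\Gamma)}\le CG(\zeta_0,e).
$$
For $|e|\le2R_0$, this holds because the left side is bounded above and $G(\zeta_0,e)$ is bounded below. For other $e$ it follows from Harnack's inequality, which also handles the harmonic term. Minkowski's inequality now gives
$$
\int_\Gamma\big|\log|F|\big|^{12}\,|d\zeta|\le C\Big(\log\frac{CK}{\kappa-\kappa'}\Big)^{12}.
$$
There are at most $CK$ windows, and $dk_r\le|d\zeta|$. Hence the right side, with a larger $C$, bounds the mean contribution of $(\kappa,j,\kappa',j')$.

It remains to sum. Cut-offs in equal or adjacent cells are at least $K^{-10}$ apart, so the total is at most
$$
CN^2\,\frac{M^2}\Lambda\Big((\log K)^{12}+\sum_{m=1}^{\Lambda}\big(\log(C\Lambda/m)\big)^{12}\Big)\le CN^2M^2 . \qquad∎
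$$

### 4.3 Polynomials bounded on the eigenvalues

If the eigenvalues filled the annulus completely, the maximum principle would finish the proof. We need a discrete substitute that is valid up to degree $c\mathcal N$. For real spectra, the role of the density of eigenvalues in Krylov convergence was studied by Beckermann and Kuijlaars [1]. The last step below adapts Domar's iteration for subharmonic functions [5].

**Proposition 11 (Discrete maximum principle).** *Let $(z_\nu)$ be a finite family in $0<|z|\le1/2$ satisfying (8) and (9). There are $c,C>0$, depending only on $t_0,c_1,C_1$, with the following property. If $1\le n\le c\mathcal N$, $\deg q\le n$, and $|q(1/z_\nu)|\le1$ for all $\nu$, then*
$$
\log|q(\mu)|\le Cn\,e^{-c/\sqrt{r_*}}\qquad\text{for }|\mu|\le1/t_0 . \tag{10}
$$

*Proof.* We may assume $q\not\equiv0$. Put $u(z)=\log|q(1/z)|$. In Steps 1 and 2, $z$ and $r$ are as in (8).

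*Step 1. If $Q$ is monic of degree $d\le c_1r^3\mathcal N/4$, then $\log|Q(z_\nu)|\ge-Cd\,r^{-1/2}$ for some $z_\nu$ within $r$ of $z$.*

This is clear for $d=0$. Otherwise the disc contains at least $2(d+1)$ points. By (8), (9) and Hölder's inequality, the average of the nonnegative numbers $\log(1/|z_\nu-z_{\nu'}|)$ over pairs in the disc is at most $E=Cr^{-1/2}$.

Some subfamily of $2(d+1)$ points has pair average at most $E$. At least $d+1$ of its points then satisfy $\sum_{\nu'\ne\nu}\log(1/|z_\nu-z_{\nu'}|)\le6dE$, where the sum runs over the subfamily. Lagrange interpolation at $d+1$ such points gives
$$
1=\Big|\sum_\nu\frac{Q(z_\nu)}{\prod_{\nu'\ne\nu}(z_\nu-z_{\nu'})}\Big|\le(d+1)e^{6dE}\max_\nu|Q(z_\nu)| ,
$$
which proves the claim.

*Step 2. If $0<u(z)\le c_1r^3\mathcal N/12$, then $u\ge(1+c\sqrt r)\,u(z)$ at some point within $3r$ of $z$.*

Put $U=u(z)$, and let $U+V$ be the maximum of $u$ on the closed disc of radius $3r$. We may assume $V\le U$. By Jensen's formula, $q(1/\cdot)$ has $d\le3V$ zeros in the closed disc of radius $2r$. Write $q(1/\cdot)=Qf$, where $Q$ is monic with these zeros.

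Since $|Q|\ge r^d$ on the circle of radius $3r$, the function $U+V-d\log r-\log|f|$ is nonnegative inside that circle. It is harmonic in the disc of radius $2r$, and its value at $z$ is at most $V+d\log2$. Harnack's inequality gives $\log|f|\ge U-CV$ on the disc of radius $r$. At the point supplied by Step 1,
$$
0\ge u(z_\nu)\ge U-CVr^{-1/2}.
$$
Thus $V\ge c\sqrt r\,U$.

*Step 3. We have $u\le C_2n$ on the annulus $t_0/2\le|z|\le3t_0/2$.*

Factor $z^nq(1/z)=AQ(z)\prod_e(1-z/e)$, where $Q$ is monic with the zeros of modulus at most one, and $e$ runs over the other zeros. Step 1 with $r=t_0/8$ gives $|A|\le e^{Cn}$. The claim follows by bounding each factor from above.

*Step 4. Iteration.* Let $J=\lfloor c_2/\sqrt{r_*}\rfloor$ with $c_2$ small, and put $U_m=2^{m+1-J}C_2n$ for $0\le m\le J$. Suppose that $u\ge U_0$ at some point of the circle $|z|=t_0$.

Starting there, apply Step 2 repeatedly. While the current value lies in $[U_m,U_{m+1})$, use the radius
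$$
r_m=\max\big\{r_*,\ (12U_{m+1}/(c_1\mathcal N))^{1/3}\big\}\le t_0/8 .
$$
At most $Cr_m^{-1/2}$ steps are taken at this level, and each has length at most $3r_m$. The total displacement is therefore at most
$$
C\sum_{m<J}\sqrt{r_m}\le CJ\sqrt{r_*}+C(n/\mathcal N)^{1/6}<t_0/2,
$$
provided that $c_2$ and $n/\mathcal N$ are small. The points stay in the annulus and reach a value $u\ge U_J=2C_2n$, which contradicts Step 3.

Hence $u<U_0$ on $|z|=t_0$. The maximum principle for $q$ gives (10). ∎

### 4.4 From eigenvalues to GMRES residuals

*Proof of Theorem 6.* Exclude the wave numbers of Propositions 8 and 10. Let $\deg q\le n_*$, and suppose that $|q(1/z_\nu)|\le1$ for all $\nu$. By (10),
$$
\log|q(\mu)|\le Cn_*e^{-c_3(\log K)^2}\qquad(|\mu|\le1/t_0). \tag{11}
$$

Suppose first that $k_d>0$, or that $k_d=0$ and $N\le K$. In the latter case $n_*\le CK^3$. In both cases, if the constant $c$ in the theorem is small, the right side of (11) is $o(1)$. Thus $|q(1)|\le2$.

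Suppose now that $k_d=0$ and $N>K$. Then the right side of (11) is $o(1)N$. Proposition 8 provides a propagative mode $i$ with $s\in[\varrho,2\varrho]$ and $\beta=\pi/(2D)+o(1)$ modulo $\Pi$. This mode is not active. It has $\Xi=\pi/2+o(1)$, so $\|T_i\|\le3$. Let $g$ be its vector from Proposition 4.

Let $\tilde q$ consist of the terms of $q$ of degree at most $N/10$. Cauchy's estimates and $t_0<1/6$ give
$$
|q(1)-\tilde q(1)|+\|q(T_i)-\tilde q(T_i)\|\le Ce^{o(1)N}2^{-N/10}=o(1).
$$
If also $\|q(T_i)g\|\le1$, then Proposition 4 applied to $\tilde q$ yields $|q(1)|\le2$.

By homogeneity, every $q$ with $\deg q\le n_*$ and $q(1)=1$ therefore satisfies
$$
\max\Big\{\max_\nu|q(1/z_\nu)|,\ \|q(T)g\|\Big\}\ge\tfrac12 .
$$
Here and below, the terms involving $g$ are present only when $k_d=0$ and $N>K$.

We now pass to a single initial residual, as one does for normal matrices [11]. The expression
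$$
\sum_\nu\omega_\nu|q(1/z_\nu)|^2+\omega_0\|q(T)g\|^2
$$
is convex in $q$ and linear in the probability vector $\omega$. By the minimax theorem, there is one $\omega$ for which it is at least $1/4$ for all admissible $q$.

Take $r_0=\sum_\nu\sqrt{\omega_\nu}\,v_\nu+\sqrt{\omega_0}\,g$, where the $v_\nu$ are the eigenvectors of Proposition 7. Different modes are orthogonal, so (5) gives $\|r_0\|\le1.1$ and $\|q(T)r_0\|\ge0.3$. ∎

The same obstruction applies to the continuous form of the solver used in [4]. Let $\chi$ be a fixed smooth function on $[0,\delta]$, equal to $0$ near $0$ and to $1$ near $\delta$. On the overlap $(x_{l+1},x_l+D)$, put $\chi_{l+1}=\chi(x-x_{l+1})$ and $\chi_l=1-\chi_{l+1}$. Put $\chi_l=1$ on the part of $\Omega_l$ outside the overlaps. The ORAS preconditioner is
$$
M_{\rm ORAS}^{-1}\mathbf r=\sum_l\chi_l\mathbf E_l,
$$
where $\mathcal L\mathbf E_l=\mathbf r$ in $\Omega_l$ with homogeneous boundary conditions.

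**Corollary 12 (ORAS-preconditioned GMRES).** *Theorem 6 holds for GMRES applied to $\mathcal LM_{\rm ORAS}^{-1}$ in the volume $L^2$ norm, with $1/4$ replaced by a positive constant independent of $k$ and $N$.*

*Proof.* On a TE mode, $\mathcal L$ acts on the amplitude as $-\partial_x^2-\beta^2$. The boundary operators act as $B^\pm=\lambda\pm\partial_x$, and we divide them by $\lambda-\eta$.

Given interface data $g$, let $v_l$ solve the homogeneous equation on the $l$-th overlap, with $B^-v_l=-g_{l+1}^-$ at its left end and $B^+v_l=g_l^+$ at its right end. Define $Wg=2\chi'v_l'+\chi''v_l$ on that overlap, with $\chi$ translated to it, and $Wg=0$ outside the overlaps.

Let $h_l$ be the homogeneous solution in $\Omega_l$ with data $g_l^\pm$. The local solution $u_l$ with source $Wg$ equals $h_l-\chi v_l$ on the right overlap, $h_l+(1-\chi)v_{l-1}$ on the left overlap, and $h_l$ elsewhere. On the $l$-th overlap,
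$$
\tilde v_l:=u_{l+1}-u_l=v_l+h_{l+1}-h_l
$$
has the data $-(T_ig)_{l+1}^-$ and $(T_ig)_l^+$. The new residual there is $2\chi'\tilde v_l'+\chi''\tilde v_l$. Hence
$$
(I-\mathcal LM_{\rm ORAS}^{-1})W=WT_i .
$$

The amplitudes of the two travelling waves in $v_l$ are mapped to its data by the matrix $\begin{pmatrix}1&w\\w&1\end{pmatrix}$. For the active modes, $w=e^{\imath(\Xi-\varphi)}$ is close to $e^{\imath\pi\delta/D}$. For the additional mode used above, it is close to $e^{\imath\pi\delta/(2D)}$. In both cases the matrix and its inverse are bounded.

For these modes, $\operatorname{Re}\beta\to\infty$ and $\operatorname{Im}\beta=o(1)$. The two waves are therefore asymptotically orthogonal for the weight $|\chi'|^2$, and $\|Wg\|\asymp|\beta|\,\|g\|$. It remains to apply $W/|\beta|$ to each modal component of $r_0$. ∎

## 5 Upper bounds and the effect of the PML width

In this section $k$ is real and is not a cut-off. The ratio $\delta/L$ need not be rational, except in Corollary 14. For impedance and PML conditions, every mode has $|p|\le1$ and $|w|<1$. We put $d=1-|w|^2$, so that $|a|,|b|\le2/d$.

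By [2, Lemma 2.1], the characteristic polynomials $\Phi_N(\mu)=\det(\mu-T_i)$ satisfy
$$
\Phi_1=1,\qquad\Phi_2=\mu^2-a^2,\qquad\Phi_{N+1}=(\mu^2+b^2-a^2)\Phi_N-b^2\mu^2\Phi_{N-1}.
$$
(The letters $a$ and $b$ are interchanged in [2].) In terms of the Chebyshev polynomials $\mathsf U_n$ of the second kind,
$$
\Phi_N(\mu)=(b\mu)^{N-1}\Big(\mathsf U_{N-1}(\zeta)-\frac b\mu \mathsf U_{N-2}(\zeta)\Big),\qquad\zeta=\frac{\mu^2+b^2-a^2}{2b\mu}. \tag{12}
$$
At $\mu=1$, the characteristic roots of the recurrence are $b/p$ and $bp$. This gives
$$
\Phi_N(1)=\Big(\frac bp\Big)^{N-1}\frac{1-w^2p^{2N}}{1-w^2p^2},\qquad
|\Phi_N(1)|\ge\frac d2\Big|\frac bp\Big|^{N-1}\ge\Big(\frac d2\Big)^N. \tag{13}
$$

### 5.1 Impedance conditions and thin PMLs

**Theorem 13 (Upper bound).** *Use impedance transmission or a thin PML. Let $0<\alpha<1$ and let $K$ be large. For all $k\in[K,2K]$ outside a set of measure at most $\alpha K$, all $N\ge2$ and all $0<\varepsilon<1$,*
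$$
n_\varepsilon\le CNP(K)+\log_2(1/\varepsilon).
$$

*Proof.* Propagative modes have $|w|\le1-c\beta/k$, and evanescent modes have $|w|\le e^{-\delta|\beta|}$. Thus $d\ge c\min\{1,|\beta|/k\}$.

By (2), all modes with $\kappa>3K$ satisfy $\|T_i\|\le1/2$ when $K$ is large. The other modes give at most $2P(K)$ different matrices. Let $Q$ be the product of their normalized characteristic polynomials $\Phi_N/\Phi_N(1)$. Then $Q(1)=1$, $\deg Q\le4NP(K)$, and $Q(T)$ annihilates these modes.

The roots of each factor have modulus at most $4/d$. By (13), on the remaining modes,
$$
\|T^mQ(T)\|\le2^{-m}\prod(C/d)^{3N},
$$
where the product runs over the factors of $Q$.

Since $|\beta|^2\ge K|k-\kappa|$, the mean of $\log(C/d)$ over $k\in[K,2K]$ is bounded uniformly in $\kappa$. By Markov's inequality, $\sum\log(C/d)\le CP(K)$ outside a set of measure $\alpha K$. Take $m=\lceil CNP(K)+\log_2(1/\varepsilon)\rceil$. ∎

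Combining Theorems 6 and 13 with Proposition 2 gives the sharp counts.

**Corollary 14 (Sharp iteration counts).** *Use impedance transmission or a thin PML, with $\delta/L$ rational. Fix $0<\varepsilon<1/4$ and $0<\alpha<1$. For large $K$, every $N\ge2$, and all real $k\in[K,2K]$ outside a set of measure at most $\alpha K$, the following bounds hold. The constants may depend on $\varepsilon$, but not on $N$ or $k$.*

| Cross-section | Worst-case GMRES count |
|---|---|
| any Lipschitz domain | $cNk\le n_\varepsilon\le CNk^2$ |
| a rectangle as in Proposition 2 | $n_\varepsilon\asymp Nk^2$ |
| a square | $n_\varepsilon\asymp Nk^2/\sqrt{\log k}$ |

### 5.2 PMLs of fixed width

For a PML of fixed width, all but a few modal matrices are almost nilpotent. We annihilate the few exceptions by their characteristic polynomials. The point is to offset the exponential growth of these polynomials on the unit circle at a nearly linear cost in degree.

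**Theorem 15 (Wave number robustness).** *Use a PML with fixed $\ell,\sigma>0$, and let $0<\alpha<1$. For every $K\ge1$ and $N\ge2$, and all $k\in[K,2K]$ outside a set of measure at most $\alpha K$,*
$$
n_\varepsilon\le CN(\log N)^3+N\,\frac{\log(1/\varepsilon)}{\log N}\qquad(0<\varepsilon<1).
$$
*If there is a propagative mode and $\varepsilon\le1/2$, then also $n_\varepsilon>N/10$.*

*Proof.* The last statement follows from Proposition 4. By (3), every mode satisfies $|w|\le e^{-c|\beta|}$, so $1/d\le C(1+1/|\beta|)$. Put $B=C_4\log N$, with $C_4$ large, and $R_N=1+1/N$.

*Modes with $|\beta|>B$.* Let $T_i^0$ be the matrix (1) with $a=0$ and $b=p$. It is a contraction, and $(T_i^0)^N=0$. By (2), $\|T_i-T_i^0\|\le C|w|\le1/(2N^2)$. Therefore
$$
\|T_i\|\le R_N,\qquad\|T_i^N\|\le1/N . \tag{14}
$$

*Modes with $|\beta|\le B$.* Let $\Sigma$ be the sum of $1/d$ over these modes. Since $k\,|dk|=|\beta|\,\big|d|\beta|\big|$ and $|\beta|^2\ge K|k-\kappa|$, each mode contributes at most $C\min\{1,B^2/K^2\}$ to the mean of $\Sigma$ over $[K,2K]$. By Weyl's law, at most $C(K^2+B^2)$ modes contribute. Hence, outside a set of measure $\alpha K$,
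$$
\Sigma\le C(\log N)^2 . \tag{15}
$$

Fix one of these modes. Put $Z=(1+w^2)/(1-w^2)$ and $\mu=e^{\imath\tau}$, with $\tau$ complex. By (2), the argument in (12) is
$$
\zeta=\cos\varphi\cos\tau+Z\sin\varphi\sin\tau
=\tfrac12\operatorname{tr}\big(\operatorname{diag}(p,p^{-1})\,e^{-\imath\tau X}\big),\qquad
X=\begin{pmatrix}Z&1+Z\\1-Z&-Z\end{pmatrix},
$$
where we used $X^2=I$. The matrix under the trace has determinant one and norm at most $|p|^{-1}e^{C|\tau|/d}$. Expressing $\mathsf U_n$ through its eigenvalues gives
$$
|\mathsf U_n(\zeta)|\le(n+1)|p|^{-n}e^{Cn|\tau|/d}.
$$
Together with (12) and (13), this yields
$$
\Big|\frac{\Phi_N(R_Ne^{\imath t})}{\Phi_N(1)}\Big|\le N^{C/d}e^{CN|t|/d}\qquad(-\pi\le t\le\pi). \tag{16}
$$

*A compensating polynomial.* We use a standard dyadic product of averaging kernels. Let $A_m(\mu)=(1+\mu+\dots+\mu^{m-1})/m$, so that $|A_m(e^{\imath t})|\le\min\{1,\pi/(m|t|)\}$. Set
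$$
G=\prod_{0\le j\le\log_2N}\big(A_{6\cdot2^j}\big)^{\lceil4N/2^j\rceil}.
$$
Then $\deg G\le CN\log N$. For $\pi2^{-j-1}\le|t|\le\pi2^{-j}$, the $j$-th factor has modulus at most $3^{-4N/2^j}\le e^{-N|t|}$. Hence $|G(e^{\imath t})|\le e^{\pi-N|t|}$ on $[-\pi,\pi]$.

The coefficients of $G$ are nonnegative and sum to one, so $G(1/R_N)\ge R_N^{-\deg G}\ge N^{-C}$. Thus $\tilde G(\mu)=G(\mu/R_N)/G(1/R_N)$ satisfies
$$
\tilde G(1)=1,\qquad|\tilde G(R_Ne^{\imath t})|\le N^Ce^{-N|t|}. \tag{17}
$$

*Conclusion.* With $C_5$ large, put
$$
Q=\prod_{|\beta|\le B}\frac{\Phi_N}{\Phi_N(1)}\,\tilde G^{\lceil C_5/d\rceil}.
$$
Then $Q(1)=1$, $\deg Q\le C\Sigma N\log N$, and $Q(T)$ annihilates the modes with $|\beta|\le B$. By (16) and (17), $|Q|\le N^{C\Sigma}$ on the disc $|\mu|\le R_N$.

For every other mode, (14) and von Neumann's inequality give
$$
\|T_i^{mN}Q(T_i)\|\le N^{C\Sigma-m}.
$$
Take $m=\lceil C\Sigma+\log(1/\varepsilon)/\log N\rceil$ and use (15). ∎

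**Interpretation.** In an undamped guide with fixed overlap, the cost of GMRES is governed by the number of distinct modes that the transmission condition reflects strongly. A wavelength-scale condition reflects a fixed proportion of the propagative modes, and each of the separated modes counted by $M(K)$ costs on average a multiple of $N$ iterations. Raising the order of the condition by a fixed amount leaves this lower bound in force. A PML of fixed width has an appreciable reflection only for $|\beta|\lesssim\log N$. For most wave numbers, the number of such modes is bounded independently of $k$.

These statements are asymptotic, and we have not tried to obtain realistic constants. They do not predict the individual counts in [4], where $k_r\le15$ and the overlap is a few mesh layers. Overlaps that shrink with the wavelength, finite element discretizations and particular physical excitations are not covered here.
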